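# Repairing Conditional Shapley Values: Dummy, Demand Monotonicity and Stability for Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

With dependent features, Shapley attributions seem to force a choice. Conditional expectations use the model only where the data lies, but Sundararajan and Najmi showed that they violate Dummy and Demand Monotonicity. Baselines restore these axioms, but rely on the model's behavior at unrealistic inputs.

We remove this choice for positive $C^2$ densities on a box. Our method, Transport Shapley (TShap), adds zero-sum transfers to the conditional Shapley value. On a fixed feature set it satisfies Efficiency, Linearity, Dummy, Symmetry (for symmetric data), Affine Scale Invariance and Demand Monotonicity. Its attributions are Lipschitz in the model, in mean square over the data. The constant involves only the Hessian of the log-density and the Poincaré constants of the conditional distributions, and not the number of features.

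Conversely, for a fixed Hessian bound, bounded Poincaré constants are necessary for any efficient linear method with Dummy to be uniformly stable on all conditional distributions. Without smoothness, Demand Monotonicity can make stability impossible even for two features.

## 1 Motivation and Related Work

An attribution method divides a model's prediction among its input features. A lender might want three guarantees from such a method. A feature that the model ignores should get no credit (**Dummy**). If the model rewards income, then a higher income should never lower the credit given to income (**Demand Monotonicity**). Two models that nearly agree on the population of applicants should be explained in nearly the same way (**Stability**).

Sundararajan and Najmi [1] showed that Conditional Expectations Shapley (CES) [2] lacks the first two guarantees, and that Random Baseline Shapley (RBShap) has both. They asked which variants of CES keep the axioms, and found that those with independent features do. But CES is stable, and RBShap can be very unstable. We ask whether one method can give all three guarantees when the features are dependent.

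The closest work, roughly in order of appearance, is the following.

1. Friedman and Moulin [3] obtain Demand Monotonicity in cost-sharing from paths fixed before the demands are known. We use an adaptive version of this idea.
2. Hooker's generalized ANOVA [4] decomposes a model under the data distribution and gives no components to ignored features.
3. Apley and Zhu [5] differentiate the model, take a conditional expectation and integrate. The part of TShap that we call the direct term applies their idea to each conditioning set.
4. Chen et al. [6] describe a choice between being "true to the model" and "true to the data". Slack et al. [7] manipulate explanations by changing a model away from the data. Taufiq et al. [8] counter this by restricting interventions to the data manifold.
5. Heskes et al. [9] and Wang et al. [10] use a causal graph to separate direct from indirect credit. Our transfers have a similar role, but need no graph.
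6. Zhang et al. [11] and Michiels et al. [12] integrate gradients along transport flows and causal paths, respectively.

We know of no earlier efficient linear method that is proved to have all three guarantees, with a dimension-free constant, even for well-conditioned Gaussian features. Theorem 4.2 gives one for smooth densities with bounded condition number (Section 2.3), and Theorem 4.6 is a converse. We do not prove that TShap is unique, and we do not address its computation from samples.

## 2 Preliminaries

The feature set is $N=\{1,\dots,n\}$, the data distribution is $D$, and the input to be explained (the explicand) is $x$. A model is a bounded Borel function $f$, so tree ensembles are included. We write $E$ for expectation under $D$ and $\|\cdot\|$ for the $L^2(D)$ norm. For $T\subseteq N$, $E_T$ and $\mathrm{Var}_T$ are the conditional mean and variance given $x_T$. An attribution $\phi_i(f)$ is a function of the explicand.

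### 2.1 CES and RBShap

Let $\pi$ be a uniformly random ordering of $N$. Let $T_k$ consist of $k$ and its predecessors, and let $\mathbb E_\pi$ average over orderings. Then

$$ces_i(f)=\mathbb E_\pi\big[E_{T_i}f-E_{T_i\setminus i}f\big].$$

RBShap replaces each $E_Tf$ by the mean of $f(x_T;z_{N\setminus T})$ over $z\sim D$.

### 2.2 Axioms

The first six axioms are those of [1], stated for a distribution.

- **Efficiency:** $\sum_i\phi_i(f)=f-Ef$.
- **Linearity:** for fixed $N$ and $D$, each $\phi_i$ is linear in $f$.
- **Dummy:** if $f$ does not depend on $x_i$, then $\phi_i(f)=0$.
- **Symmetry:** if exchanging $i$ and $j$ preserves $f$, $D$ and $x$, then $i$ and $j$ get equal attributions.
- **Affine Scale Invariance (ASI):** an invertible affine change of one feature, applied to $f$, $D$ and $x$ together, changes no attribution.
- **Demand Monotonicity (DM):** if $f$ is non-decreasing in $x_i$, then so is $\phi_i(f)$.
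- **$C$-Stability:** $\big\|\sum_{i\in A}\phi_i(f)\big\|\le C\|f-Ef\|$ for every $A\subseteq N$.

For a linear method, Stability applied to $f-g$ says that models close on the data have close attributions. CES is $1$-stable, because along each ordering its terms are orthogonal martingale differences.

CES satisfies every axiom above except Dummy and DM. The examples in [1] against its Linearity and Symmetry change the feature set or use an asymmetric distribution. We do not claim those stronger forms for TShap.

### 2.3 Smooth Distributions

We call $D$ **smooth** if it has a density $e^{-V}$ on $[0,1]^n$ with $V\in C^2([0,1]^n)$. Any other box is first rescaled to this cube. Let $\beta=\sup_x\|\nabla^2V(x)\|_{op}$. Let $\kappa$ be the least constant such that

$$\mathrm{Var}_T(g)\le\kappa\,E_T|\nabla_{N\setminus T}\,g|^2\tag{1}$$

for all $T\ne N$, all $x_T$, and all $g$ in the Sobolev space $H^1$ of the remaining features. This Poincaré constant is finite, since the density is bounded above and below. We call

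$$\gamma=\kappa\beta$$

the **condition number**. Conditioning on features increases neither $\kappa$ nor $\beta$.

If $\nabla^2V\succeq\alpha I$ with $\alpha>0$, the Brascamp–Lieb inequality [13] gives $\kappa\le1/\alpha$. Thus, for a Gaussian restricted to a cube, $\gamma$ is at most the condition number of its covariance matrix.

## 3 An Analysis of Stability

We first show that RBShap is unstable even on simple data.

**Example 3.1 (Failure of Stability).** Take features $0,1,\dots,2m$ with density $\prod_{l=1}^m(1+c_l/2)$, where $c_l=\cos(\pi x_{2l-1})\cos(\pi x_{2l})$. The Hessian is block diagonal and Poincaré inequalities tensorize, so $\gamma$ is bounded independently of $m$.

Let $\psi=\mathrm{sign}(x_0-1/2)$, let $g$ be the indicator of $\frac1m\sum_lc_l\le\frac1{10}$, and let $f=\psi g$. Since $Ec_l=1/8$, Hoeffding's inequality gives $\|f\|\le e^{-\Omega(m)}$.

Let $\phi_0$ be the RBShap attribution of feature $0$. Then $E[\psi\phi_0]$ is the mean of $g(x_{T_0};z_{N\setminus T_0})$ over the ordering and independent $x,z\sim D$. Generate the ordering by independent uniform arrival times, and suppose that feature $0$ arrives at a given time in $[1/4,3/4]$. Each pair is then split between $x$ and $z$, independently, with probability at least $3/8$. A split pair has mean $c_l$ equal to zero, so each $c_l$ has mean at most $5/64<1/10$. Hence $\|\phi_0\|\ge1/2-o(1)$, and the stability constant of RBShap is exponential in $m$.

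Without smoothness, no method need exist at all.

**Theorem 3.2.** *There is a distribution on $[0,1]^2$ with uniform marginals for which no method satisfies Efficiency, Linearity, Dummy, DM and $C$-Stability, for any $C$.*

*Proof.* Cut the square into a $4\times4$ grid. Let $D$ be uniform on the cycle of cells

$$(1,1),\ (3,1),\ (3,3),\ (2,3),\ (2,2),\ (4,2),\ (4,4),\ (1,4).$$

Each row and each column contains one step of the cycle. For each feature, two steps increase it and two decrease it.

Suppose a method exists. For $f$ constant on cells, let $\Phi_i(f)$ record the average of $\phi_i(f)$ on each cell of the cycle. By Stability and Linearity, it depends only on the eight values of $f$ on the cycle.

Let $P(f)$ be the sum of the increments of $f$ along the four steps that change $x_1$. Then $P(f)=0$ exactly when $f=f_1(x_1)+f_2(x_2)$ on the cycle. In that case the axioms give $\Phi_1(f)=f_1-Ef_1$. So if $c$ and $c'$ are the left and right cells of the cycle in one row, there is a number $\lambda$ such that, for all $f$,

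$$\Phi_1(f)(c')-\Phi_1(f)(c)=f(c')-f(c)+\lambda P(f).$$

Choose another row. Let $f$ equal one on its right cycle cell and on the cells to the right of it, and zero elsewhere. This model is non-decreasing in $x_1$ and vanishes on $c$ and $c'$, so DM gives $\lambda P(f)\ge0$. Both $P(f)=1$ and $P(f)=-1$ occur among the other three rows. Thus $\lambda=0$.

Therefore $\Phi_2(f)=f-Ef-\Phi_1(f)$ depends only on $x_2$. The same argument for columns shows that $\Phi_1(f)$ depends only on $x_1$. Efficiency now gives $P(f)=0$ for every $f$, which is false. ∎

**Remark 3.3.** The obstacle here is DM. The two features have maximal correlation $1/\sqrt2$. So there is a bounded decomposition $f-Ef=f_1(x_1)+f_2(x_2)+r$, with $f_1,f_2$ centered and $r$ orthogonal to all additive models. The method $\phi_i=f_i+r/2$ satisfies the other four axioms of the theorem, up to null sets.

## 4 Transport Shapley and its Properties

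From now on $D$ is smooth, unless stated otherwise.

### 4.1 TShap versus CES

When CES conditions on feature $k$, the distribution of the later features shifts. CES credits the effect of this shift to $k$. We will represent the shift as a motion, and credit each feature for its own part of the motion.

Put $\delta_jg=-\partial_jg+g\,\partial_jV$. For a vector field $J$, put $\delta_BJ=\sum_{j\in B}\delta_jJ_j$ and $\delta J=\delta_NJ$. Call $J$ **tangential** if it is in $H^1$ and each $J_j$ vanishes on the faces $x_j\in\{0,1\}$. For such fields and $g\in H^1$, integration by parts gives $E[g\,\delta_jJ_j]=E[J_j\partial_jg]$. We use the same notions on slices where $x_T$ is fixed.

For $k\in T$, the derivative in $x_k$ of the conditional log-density given $x_T$ is

$$s_{T,k}=-\partial_kV+E_T\partial_kV.$$

On each slice, let $h\in H^1$ solve

$$E_T\langle\nabla_{N\setminus T}h,\nabla_{N\setminus T}g\rangle=E_T[s_{T,k}\,g]\qquad\text{for all }g\in H^1.\tag{2}$$

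Define the **velocity** $v_{T,k}=\nabla_{N\setminus T}h$, with zero components on $T$. It is zero if $T=N$. This is the least-energy velocity field familiar from optimal transport [14].

**Lemma 4.1 (Velocities).** *For $T\neq N$, equation (2) has a unique solution $h$ of Lebesgue mean zero on each slice. Moreover:*

*(a) $v_{T,k}$ is tangential on the slice, is continuous in $x_T$ as an element of $H^1$, and satisfies $\delta v_{T,k}=s_{T,k}$.*

*(b) For each unit vector $b\in\mathbb R^T$,*
$$E_T\Big(\sum_kb_ks_{T,k}\Big)^2\le\kappa\beta^2,\qquad E_T\Big|\sum_kb_kv_{T,k}\Big|^2\le\gamma^2.$$

*(c) The map $x_k\mapsto h$ is $C^1$ into $H^1$, and $E_T|\partial_kv_{T,k}|^2\le\kappa\beta^2(1+\gamma)^2$.*

(Proof in Appendix.)

For $f\in C^1$, differentiating under the integral and using (2) gives

$$\partial_kE_Tf=E_T[\partial_kf]+\sum_{j\notin T}E_T\big[(v_{T,k})_j\,\partial_jf\big].\tag{3}$$

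The $j$th summand is the part of the change that reaches the model through input $j$. It equals $E_T[f\,\delta_j(v_{T,k})_j]$, which makes sense for every model.

For a bounded function $G(x_T)$, let $I_{T,k}G$ be its antiderivative in $x_k$, normalized by $E_{T\setminus k}I_{T,k}G=0$. By (1),

$$\|I_{T,k}G\|^2\le\kappa\|G\|^2.\tag{4}$$

Given an ordering, define the **transfer** from $k$ to $j$ by

$$t_{k\to j}=I_{T_k,k}\,E_{T_k}\big[f\,\delta_j(v_{T_k,k})_j\big].$$

It is zero unless $j$ comes after $k$. **Transport Shapley** is

$$ts_i(f)=ces_i(f)+\mathbb E_\pi\Big[\sum_kt_{k\to i}-\sum_jt_{i\to j}\Big].\tag{5}$$

As an illustration outside the cube, take two standard Gaussian features with correlation $r$, and $f=x_2$. CES gives $rx_1/2$ to the ignored first feature. The velocity is the regression coefficient $r$, so $t_{1\to2}=rx_1$ whenever feature $1$ comes first. TShap therefore returns $(0,x_2)$.

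**Theorem 4.2.** *For every smooth $D$, TShap satisfies Efficiency, Linearity, Dummy, Symmetry, ASI and DM at every explicand. It equals CES and RBShap when the features are independent. For every model $f$ and every $A\subseteq N$,*

$$\Big\|\sum_{i\in A}\big(ts_i(f)-ces_i(f)\big)\Big\|\le5\sqrt\gamma\,(1+\gamma)^2\,\|f-Ef\|.\tag{6}$$

*In particular, TShap is $C$-stable with $C=1+5\sqrt\gamma(1+\gamma)^2$.*

Applying Stability to $f-E_{N\setminus A}f$ gives a robust form of Dummy:

$$\Big\|\sum_{i\in A}ts_i(f)\Big\|\le C\,\|f-E_{N\setminus A}f\|.$$

Thus a group of features gets little credit whenever the prediction can be nearly recovered without it. The next two subsections prove the theorem.

### 4.2 TShap Satisfies the Axioms

The transfers are linear in $f$ and cancel in the sum over $i$. This gives Linearity and Efficiency. The construction commutes with permutations of the features, which gives Symmetry. For independent features, $s_{T,k}=0$ and all transfers vanish.

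Since boxes are rescaled to the cube, ASI reduces to reflections. Reflecting $x_k$ changes the sign of both $v_{T,k}$ and $I_{T,k}$. Reflecting any other feature preserves each $\delta_j(v_{T,k})_j$. So the transfers are unchanged.

For the remaining axioms, fix an ordering and put $T=T_i$. By Lemma 4.1(a), feature $i$ receives $d_i+\sum_kt_{k\to i}$, where the **direct term** is

$$d_i=E_Tf-E_{T\setminus i}f-I_{T,i}E_T[f\,s_{T,i}].$$

*Dummy.* Suppose $f$ does not depend on $x_i$. Then $E_T[fs_{T,i}]=\partial_iE_Tf$, so $d_i=0$. Also, $e^{-V}\delta_iv_i=-\partial_i(e^{-V}v_i)$ integrates to zero in $x_i$ for every tangential $v$. So every $t_{k\to i}$ is zero.

*Demand Monotonicity.* A nonzero transfer $t_{k\to i}$ is a function of $x_{T_k}$ with $i\notin T_k$. It does not depend on $x_i$, so only $d_i$ matters. Fix $x_{T\setminus i}$ and write $y=x_{N\setminus T}$. Let $p_u(y)$ be the conditional density of $y$ when $x_i=u$. Since $s_{T,i}=\partial_u\log p_u$, for $a<b$ we have

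$$d_i(b)-d_i(a)=\int\Big[f(b,y)p_b(y)-f(a,y)p_a(y)-\int_a^bf(u,y)\,\partial_up_u(y)\,du\Big]dy.$$

If $f$ is non-decreasing in $x_i$, the bracket equals the Stieltjes integral $\int_a^bp_u(y)\,d_uf(u,y)$, which is non-negative. This proves DM.

For $f\in C^1$, the same calculation gives $\partial_i\,ts_i(f)=\mathbb E_\pi E_{T_i}[\partial_if]$. The slope of an attribution is an average of the model's own slope over the data.

### 4.3 TShap is Stable

We need to bound part of a divergence in terms of the whole. Write $\|\mathrm{curl}\,J\|^2=\sum_{i<j}\|\partial_iJ_j-\partial_jJ_i\|^2$. Identity (7) below is a form of Bochner's classical formula [15].

**Lemma 4.3 (Partial Divergences).** *For every tangential $J$ and every $B\subseteq N$,*

$$\|\delta_BJ\|^2=\sum_{i,j\in B}E\big[\partial_iJ_j\,\partial_jJ_i+J_iJ_j\,\partial_i\partial_jV\big],\tag{7}$$

$$\|\delta_BJ\|^2\le\|\delta J\|^2+\|\mathrm{curl}\,J\|^2+2\beta\|J\|^2.\tag{8}$$

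(Proof in Appendix.)

Fix $f$ and $B$. For $k\in T$, let

$$q(T,k)=\big\|I_{T,k}E_T[f\,\delta_Bv_{T,k}]\big\|^2.$$

This measures the total transfer from $k$ into $B$. Bounding each such term separately would lose a factor of $n$. We instead use two joint bounds, one useful late in the ordering and one useful early.

**Lemma 4.4 (Late Steps).** *For every $T$, $\sum_{k\in T}q(T,k)\le C_1\|f\|^2$, where $C_1=\gamma^2(1+2\gamma)$.*

*Proof.* Fix $x_T$ and a unit vector $b\in\mathbb R^T$. On the slice, $v=\sum_kb_kv_{T,k}$ is a gradient, so it has no curl. By (8) and Lemma 4.1,

$$E_T(\delta_Bv)^2\le\kappa\beta^2+2\beta\gamma^2=\kappa\beta^2(1+2\gamma).$$

Apply Cauchy–Schwarz and maximize over $b$ to get

$$\sum_{k\in T}\big(E_T[f\,\delta_Bv_{T,k}]\big)^2\le\kappa\beta^2(1+2\gamma)\,E_Tf^2.$$

Now take expectations and use (4). ∎

**Lemma 4.5 (Early Steps).** *For every $S$, $\sum_{k\notin S}q(S\cup k,k)\le C_2\|f\|^2$, where*
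$$C_2=(1+2\gamma)(6\gamma+5\gamma^2)+8\gamma^2(1+\gamma)^3.$$

*Proof.* It suffices to prove the bound conditionally on $x_S$, so we may assume $S=\emptyset$. Write $E_k,I_k,s_k,h_k,v_k$ for the objects with $T=\{k\}$. These velocities live on different slices. We will combine them into one field and show that it is nearly a gradient.

*Step 1: duality.* Put $G_k=E_k[f\,\delta_Bv_k]$ and $M^2=\sum_k\|I_kG_k\|^2$. We must bound $M$, and may assume $M>0$. The functions $u_k=I_kG_k/M$ are centered Lipschitz functions of $x_k$ with $\sum_k\|u_k\|^2=1$.

Let $e^{-W_k}$ be the marginal density of $x_k$, and define

$$a_k(t)=e^{W_k(t)}\int_t^1u_k\,e^{-W_k}.$$

Then $a_k(0)=a_k(1)=0$ and $-a_k'+W_k'a_k=u_k$. Hence

$$E[u_kF]=E[a_kF']\qquad\text{for every Lipschitz }F(x_k).\tag{9}$$

Let $J=\sum_ka_kv_k$, which is tangential by Lemma 4.1(a,c). Since $v_k$ has no $k$th component, $\delta_B(a_kv_k)=a_k\delta_Bv_k$. By (9),

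$$M=\sum_kE[u_k\,I_kG_k]=\sum_kE[a_kG_k]=E[f\,\delta_BJ].$$

It remains to show that $\|\delta_BJ\|^2\le C_2$.

*Step 2: the coefficients.* Taking $F=I_ka_k$ in (9) and using (4) gives $\|a_k\|^2\le\kappa\|u_k\|^2$. Next,

$$W_k'=E_k\partial_kV,\qquad W_k''=E_k\partial_k^2V-E_ks_k^2\ge-\beta(1+\gamma).$$

Identity (7) in one dimension reads $\|u_k\|^2=\|a_k'\|^2+E[W_k''a_k^2]$. Therefore

$$\|a_k\|^2\le\kappa\|u_k\|^2,\qquad\|a_k'\|^2\le(1+\gamma+\gamma^2)\|u_k\|^2.\tag{10}$$

*Step 3: the sum $u=\sum_ku_k$.* Let $w$ be a bounded function of $x_{N\setminus T}$. For $k\in T$ we have $\partial_kE_Tw=E_T[w\,s_{T,k}]$. So Lemma 4.1(b) gives $|\nabla E_Tw|^2\le\kappa\beta^2\,\mathrm{Var}_T(w)$. By (1),

$$\mathrm{Var}(E_Tw)\le\gamma^2\big(\mathrm{Var}(w)-\mathrm{Var}(E_Tw)\big).$$

Thus a function of $x_T$ and a function of $x_{N\setminus T}$ have absolute correlation at most $\rho=\gamma/\sqrt{1+\gamma^2}$. It follows that

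$$\|u\|^2\le\frac{1+\rho}{1-\rho}\,\Big\|\sum_{k\in T}u_k-\sum_{k\notin T}u_k\Big\|^2.$$

Following Bradley [16], average over a uniformly random subset $T$. The cross terms cancel, leaving

$$\|u\|^2\le\frac{1+\rho}{1-\rho}=\big(\gamma+\sqrt{1+\gamma^2}\big)^2\le(1+2\gamma)^2.$$

*Step 4: the divergence.* Let $a$ be the tangential field $(a_1,\dots,a_n)$. Since $a_ks_k=u_k-\delta_ka_k$, we have $\delta J=u-\delta a$. By (7) and (10), $\|\delta a\|^2\le(1+\gamma)^2$. By (9), $E[u\,\delta a]=\sum_kE[a_ku_k']=1$. Hence

$$\|\delta J\|^2\le(1+2\gamma)^2-2+(1+\gamma)^2=6\gamma+5\gamma^2.\tag{11}$$

*Step 5: the curl.* Put $H=\sum_ka_kh_k$ and $e_k=\partial_k(a_kh_k)$. Then $J=\nabla H-e$, where $e=(e_1,\dots,e_n)$. By Lemma 4.1(b,c) and (10),

$$Z:=\sum_k\sum_{j\ne k}\|\partial_je_k\|^2=\sum_k\|a_k'v_k+a_k\partial_kv_k\|^2\le4\gamma^2(1+\gamma)^2.\tag{12}$$

For $i\ne j$ we have $\partial_iJ_j-\partial_jJ_i=\partial_je_i-\partial_ie_j$. Thus $\|\mathrm{curl}\,J\|^2\le2Z$.

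*Step 6: the norm.* Gradients of $H^1$ functions form a closed subspace of $L^2(D;\mathbb R^n)$. Let $\nabla F$, with $EF=0$, be the projection of $J$ onto it. Then

$$\|\nabla F\|^2=E[F\,\delta J]\le\sqrt\kappa\,\|\nabla F\|\,\|\delta J\|.$$

The field $(E_ke_k)_k$ is a gradient, because its $k$th component depends only on $x_k$. So by (1),

$$\|J-\nabla F\|^2\le\sum_k\|e_k-E_ke_k\|^2\le\kappa Z.$$

Together these give $\|J\|^2\le\kappa(\|\delta J\|^2+Z)$. Substituting in (8), and using (11) and (12),

$$\|\delta_BJ\|^2\le(1+2\gamma)\|\delta J\|^2+2(1+\gamma)Z\le C_2.\qquad∎$$

*Proof of (6).* Constants generate no transfers, so assume $Ef=0$. Let $k$ be the feature in position $m$ of the random ordering. Given $T_k$, it is uniform among $m$ features. Given $T_k\setminus k$, it is uniform among $n-m+1$ features. The two lemmas therefore give

$$\mathbb E_\pi\,q(T_k,k)\le\min\Big\{\frac{C_1}m,\frac{C_2}{n-m+1}\Big\}\|f\|^2\le\frac{C_1+C_2}{n+1}\|f\|^2.$$

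Sum over the positions. For every $B$,

$$\mathbb E_\pi\sum_kq(T_k,k)\le(C_1+C_2)\|f\|^2\le12\gamma(1+\gamma)^4\|f\|^2.\tag{13}$$

In a fixed ordering, the net transfer into $A$ is

$$\sum_{k\notin A}\sum_{j\in A}t_{k\to j}-\sum_{k\in A}\sum_{j\notin A}t_{k\to j}.$$

The term indexed by $k$ is a function of $x_{T_k}$ with conditional mean zero given $x_{T_k\setminus k}$. So the terms are orthogonal. Apply Jensen's inequality over $\pi$, and then (13) with $B=A$ and with $B=N\setminus A$. The square of the left side of (6) is at most $24\gamma(1+\gamma)^4\|f\|^2$. This completes the proof of Theorem 4.2. ∎

### 4.4 TShap and Explanation Contexts

As [1] observes, an explanation may need to hold some features fixed, such as an applicant's age. Call a pair $(T,x_T)$ with $T\ne N$ a **context**. In a context, we explain the remaining features against $D(\cdot\mid x_T)$. For a fixed Hessian bound, TShap is stable in all contexts whenever any efficient linear method with Dummy is.

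**Theorem 4.6.** *Let $D$ be smooth. Suppose that in every context some method satisfies Efficiency, Linearity, Dummy and $C$-Stability. Then $\kappa\le C^2e^{\beta/4}$. Consequently, TShap is $C'$-stable in every context, where $C'$ depends only on $C$ and $\beta$.*

*Proof.* Work in a fixed context. The maps $\phi_i$ extend to bounded operators on $L^2$, and every signed sum of them has norm at most $2C$. The same holds for their adjoints. Averaging over signs gives $\sum_i\|\phi_i^*f\|^2\le4C^2\|f\|^2$.

For a centered $f\in C^1$, Efficiency and Dummy give

$$\|f\|^2=\sum_i\langle f-E_{N\setminus i}f,\ \phi_i^*f\rangle\le2C\|f\|\Big(\sum_iE\,\mathrm{Var}_{N\setminus i}(f)\Big)^{1/2}.$$

On a coordinate line, $V$ is within $\beta/8$ of its linear interpolant. An exponential density on $[0,1]$ has Poincaré constant at most $1/\pi^2$. Changing the potential by a function of oscillation $\omega$ multiplies this constant by at most $e^\omega$ [15]. Hence

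$$\mathrm{Var}_{N\setminus i}(f)\le\pi^{-2}e^{\beta/4}E_{N\setminus i}(\partial_if)^2.$$

Since $4<\pi^2$ and $C^1$ is dense in $H^1$, the bound on $\kappa$ follows. Now apply Theorem 4.2 to each conditional distribution. ∎

Unbounded features can be handled by a limit.

**Corollary 4.7.** *Let $D$ have density $e^{-V}$ on $\mathbb R^n$, with $V\in C^2$ and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $\alpha>0$. Then a linear method on $L^2(D)$ satisfies Efficiency, Dummy and DM up to null sets, and is stable with the constant of Theorem 4.2 at $\gamma=\beta/\alpha$.* (Proof in Appendix.)

**Remark 4.8.** The constant must grow with the condition number. Take two standard Gaussian features with correlation $r\ge0$, and $f=x_1-rx_2$. Efficiency, Linearity and Dummy force $\phi_1=x_1$. So $C\ge(1-r^2)^{-1/2}\ge\frac12\sqrt{\beta/\alpha}$. We have not determined the best exponent, which lies between $1/2$ and $5/2$.

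## 5 Conclusions

For smooth densities, the failures of Dummy and Demand Monotonicity in CES can be repaired by transfers between features. The cost in stability depends on the condition number and not on the number of features. For some non-smooth distributions, no stable linear repair exists. An axiomatic characterization of TShap remains open.

## A Proofs

### A.1 Proof of Lemma 4.1

Gradients and integrals are taken in $y=x_{N\setminus T}$, and $s=s_{T,k}$. The left side of (2) is a coercive form on $H^1$ modulo constants. The right side vanishes on constants. The Lax–Milgram theorem gives a unique solution. Both the form and the functional are $C^1$ in $x_T$ in operator norm, so $h$ is $C^1$ in $x_T$ as an element of $H^1$.

(a) Replacing $g$ by $ge^V$ in (2) gives

$$\int\langle\nabla h,\nabla g\rangle+\int g\,\langle\nabla V,\nabla h\rangle=\int sg.\tag{14}$$

Put $F=s-\langle\nabla V,\nabla h\rangle\in L^2$. Test (14) on the products $\prod_j\cos(\pi m_jy_j)$. The cosine coefficients satisfy $\pi^2|m|^2\hat h(m)=\hat F(m)$. So the cosine series of $h$ converges in $H^2$, with norm bounded by a constant times $\|F\|_{L^2}$.

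Each $\partial_jh$ is then a sine series in $y_j$ converging in $H^1$, so $\nabla h$ is tangential. Also $-\Delta h=F$, which says that $\delta\nabla h=s$. Since $F$ is continuous in $x_T$ into $L^2$, $\nabla h$ is continuous into $H^1$.

(b) The function $s_b=\sum_kb_ks_{T,k}$ has conditional mean zero and gradient of length at most $\beta$. So (1) gives $E_Ts_b^2\le\kappa\beta^2$. Let $h_b$ be the corresponding combination of solutions. Taking $g=h_b$ in (2) and using (1) gives $E_T|\nabla h_b|^2\le\kappa E_Ts_b^2\le\gamma^2$.

(c) Differentiate (14) in $x_k$ and undo the substitution. With $\dot h=\partial_kh$,

$$E_T\langle\nabla\dot h,\nabla g\rangle=E_T\big[\big(\partial_ks-\langle\nabla\partial_kV,\nabla h\rangle\big)g\big].$$

Take $g=\dot h-E_T\dot h$. The function $\partial_ks$ equals $-\partial_k^2V$ plus a constant on the slice, and the constant contributes nothing. What remains of the factor multiplying $g$ has conditional $L^2$ norm at most $\beta+\beta\gamma$. By (1), $E_T|\nabla\dot h|^2\le\kappa\beta^2(1+\gamma)^2$. ∎

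### A.2 Proof of Lemma 4.3

Expand $J_j$ in sines of $x_j$ and cosines of the other features. Since $J$ is tangential, the partial sums converge in $H^1$. We may therefore assume that $J$ is smooth.

We have $\partial_i\delta_jg=\delta_j\partial_ig+g\,\partial_i\partial_jV$. Two integrations by parts give

$$E[\delta_iJ_i\,\delta_jJ_j]=E[J_i\,\partial_i\delta_jJ_j]=E\big[\partial_jJ_i\,\partial_iJ_j+J_iJ_j\,\partial_i\partial_jV\big].$$

The first boundary term vanishes because $J_i=0$ on the faces $x_i\in\{0,1\}$. The second involves $J_i\partial_iJ_j$ on the faces $x_j\in\{0,1\}$. There $J_i=0$ if $i=j$, and $\partial_iJ_j=0$ if $i\ne j$. Summing over $i,j\in B$ proves (7).

From (7), $\|\delta_BJ\|^2\le\sum_{i,j\in N}\|\partial_iJ_j\|^2+\beta\|J\|^2$. Using (7) again with $B=N$,

$$\sum_{i,j}\|\partial_iJ_j\|^2=\|\mathrm{curl}\,J\|^2+\sum_{i,j}E[\partial_iJ_j\,\partial_jJ_i]\le\|\mathrm{curl}\,J\|^2+\|\delta J\|^2+\beta\|J\|^2.$$

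This proves (8). ∎

### A.3 Proof of Corollary 4.7

Condition $D$ on the cube $Q_R=[-R,R]^n$. A common rescaling of all features preserves $\kappa\beta$, so this distribution has condition number at most $\beta/\alpha$. Let $\phi_i^R(f)$ be its TShap attribution for $f$ restricted to $Q_R$, extended by zero outside $Q_R$.

By Theorem 4.2, these maps extend to operators on $L^2(D)$ that satisfy the required stability bound uniformly in $R$. Choose $R\to\infty$ along a sequence on which all $n$ operators converge in the weak operator topology.

Linearity, Dummy and Stability pass to the limit. So does Efficiency, because $\mathbf 1_{Q_R}(f-E[f\mid Q_R])\to f-Ef$ in $L^2(D)$. If $f$ is non-decreasing in $x_i$, then $\partial_i\phi_i^R(f)\ge0$ as a distribution on the interior of $Q_R$. This inequality survives weak limits on every fixed cube, which gives DM up to null sets. ∎
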